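# Adam⁺ Below the Noise Level: Growth of the Momentum and Pathwise Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam⁺ (Liu et al., 2020) averages stochastic gradients taken at extrapolated points and divides the average $z_t$ by the square root of its norm. Its data-dependent guarantee is stated in terms of $\sum_{t\le T}\|z_t\|$, whose growth has been measured but not characterized. We determine this growth near a nondegenerate minimum, for every noise sequence. Up to constants, the sum equals the value of an offline problem in which a smooth curve is fitted to the averaged noise. It follows that Adam⁺ balances the two error terms of iterate averaging within a constant factor of any query sequence, even one that knows the noise in advance. With uniform weights and finite variance, the sum grows like $T^{1/3}$, and the last iterate is asymptotically efficient. The same untuned algorithm follows the sample mean under heavy tails and long memory. Under stable noise, its remainder is polynomially smaller than that of averaged SGD with any power-law step size. For the variant normalized by $\|z_t\|^p$, we find the exact growth constant and show that efficiency is lost at $p=2/3$.

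## 1 Introduction

Adaptive gradient methods are meant to choose their step size from the data. Adam⁺ (Liu et al., 2020) does so without a second moment estimate. It addresses the problem
$$\min_{w\in\mathbb R^d}F(w)$$
by keeping a moving average $z_t$ of stochastic gradients, evaluated at extrapolated points, and moving along $-z_t/\|z_t\|^{1/2}$. Liu et al. bound its convergence rate through $\sum_{t\le T}\|z_t\|$. They observe that this sum grows slowly, and they attribute this to $z_t$ being a variance-reduced estimate of $\nabla F(w_t)$.

This leaves three questions. First, what determines the growth of $\sum_t\|z_t\|$? Second, can the sum grow more slowly than $\sqrt T$? An average of $t$ noisy gradients contains noise of order at least $t^{-1/2}$, so variance reduction alone cannot show this. Third, what does the square root achieve that a well-tuned deterministic step size does not?

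We answer all three by treating $z_t$ as a residual that the algorithm works to cancel. The extrapolation has squared length $\alpha^2\|z_t\|$. Adam⁺ therefore spends on moving its query in proportion to what it loses by carrying the residual. We show that this balance is optimal, up to constants, along every noise sequence.

For statistical consequences, we consider the remainder
$$R_T=w_T-w_*+H^{-1}\bar\xi_T .$$
Here $w_*$ is the limit point, $H=\nabla^2F(w_*)$, and $\bar\xi_T$ is the mean of the first $T$ noise vectors. For additive noise, $w_*-H^{-1}\bar\xi_T$ is the first-order expansion of the empirical risk minimizer. Table 1 compares Adam⁺ with Polyak–Ruppert averaged SGD. Appendix G discusses other related work.

**Table 1.** Orders in probability. Both methods use one gradient per sample.

| Noise | $\bar\xi_T$ | $R_T$, averaged SGD with the best power-law step | $R_T$, Adam⁺ with any $\alpha$ (Theorem 3) |
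|---|---|---|---|
| Finite variance | $T^{-1/2}$ | $T^{-2/3}$, given fourth moments (Moulines & Bach, 2011) | $T^{-2/3}$ |
| $\theta$-stable, $\frac32<\theta<2$ | $T^{\frac1\theta-1}$ | at least $T^{\frac2{\theta(\theta+1)}-1}$ (Theorem 4) | $T^{\frac1{2\theta-1}-1}$ |
| $\theta$-stable, $1<\theta\le\frac32$ | $T^{\frac1\theta-1}$ | at least $T^{\frac2{\theta(\theta+1)}-1}$ (Theorem 4) | $T^{\frac{3-\theta}{2\theta}-1+o(1)}$ |

Our contributions are the following.

- We bound $\sum_{t\le T}\|z_t\|$ above and below by the same explicit functional of the noise (Theorem 2). The result makes no probabilistic assumption.
- We prove that one setting of Adam⁺ has a negligible remainder under finite variance, heavy tails and long memory (Theorem 3). Under stable noise it improves polynomially on the best power-law tuning of averaged SGD (Theorem 4).
- For the power normalized variant, we obtain the almost sure growth constant and an efficiency threshold at $p=2/3$ (Theorem 5).

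## 2 Algorithm and Theoretical Analysis

For $p\in(0,1)$, let $\phi(z)=z/\|z\|^p$ and $\phi(0)=0$.

> **Algorithm 1** (Adam⁺ is the case $p=1/2$)
>
> **Require:** $\alpha>0$, weights $\beta_t$, initial point $w_1=\hat w_1$. Set $z_1=g_1(w_1)$.
>
> **For** $t=1,2,\dots$
> 1. $u_t=-\alpha\phi(z_t)$ and $\hat w_{t+1}=w_t+u_t$
> 2. $w_{t+1}=(1-\beta_t)w_t+\beta_t\hat w_{t+1}$
> 3. $z_{t+1}=(1-\beta_t)z_t+\beta_t\,g_{t+1}(\hat w_{t+1})$

This is the method of Liu et al. with $a=1$ and $\epsilon_0=0$, written so that the query is computed first. We allow $\beta$ to depend on $t$. The choice $\beta_t=1/(t+1)$ is called *uniform weights*.

Write $\xi_t=g_t(\hat w_t)-\nabla F(\hat w_t)$ for the realized noise, and define its moving average by
$$n_1=\xi_1,\qquad n_{t+1}=(1-\beta_t)n_t+\beta_t\xi_{t+1}.$$
For uniform weights, $n_t=\bar\xi_t$. Put
$$m_t=z_t-n_t,\qquad b_t=m_t-\nabla F(w_t).$$
The point $w_t$ is a weighted mean of $\hat w_1,\dots,\hat w_t$. Let $V_t$ be the mean of $\|\hat w_k-w_t\|^2$ under the same weights. For any sequence, we write $\dot x_t=(x_{t+1}-x_t)/\beta_t$.

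### 2.1 Growth of the Momentum Along Every Noise Sequence

The following assumption is in force throughout.

**Assumption 1.**
(i) $F$ is bounded below, $\nabla F$ is $L$-Lipschitz, and $\nabla^2F$ is $L_H$-Lipschitz.
(ii) $0<\beta_t\le1/2$ and $0\le1/\beta_{t+1}-1/\beta_t\le1$.

**Remark.** Part (i) is the assumption on $F$ made by Liu et al. Part (ii) covers both constant and uniform weights.

Our first lemma uses only lines 2 and 3 of the algorithm.

**Lemma 1.** *For an arbitrary sequence of displacements $u_t$,*
$$V_{t+1}=(1-\beta_t)V_t+\beta_t(1-\beta_t)\|u_t\|^2,\qquad \|b_t\|\le\min\{\tfrac{L_H}2V_t,\;L\sqrt{V_t}\},\tag{1}$$
$$\sum_{t<T}\|\dot m_t\|^2\le2L^2\sum_{t<T}\|u_t\|^2,\qquad\sum_{t\le T}V_t^2\le4\sum_{t<T}\|u_t\|^4.\tag{2}$$

**Remark.** For uniform weights, (1) gives
$$\|\nabla F(w_T)+\bar\xi_T\|\le\|z_T\|+\frac{L_H}{2T}\sum_{t<T}\|u_t\|^2.\tag{3}$$
This holds for every method that reports the mean of its queries, including averaged SGD. The two terms are the residual and the nonlinear bias, and tuning a step size trades one against the other. We measure them together by
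$$\mathcal C_T=\sum_{t\le T}\|z_t\|+\sum_{t<T}\|u_t\|^2 .$$

Convergence requires only a law of large numbers for the noise.

**Theorem 1.** *Suppose $\beta_t\to0$ and $n_t\to0$. Suppose also that one of the following holds.*

*(a) $F$ is strongly convex. Here $\alpha>0$ and $p\in(0,1)$ are arbitrary.*

*(b) $p=1/2$, $\alpha^2L_H\le1$, $F$ has finitely many critical points, and $\liminf_{\|w\|\to\infty}\|\nabla F(w)\|>0$.*

*Then $z_t\to0$, and $w_t$ converges to a critical point.*

Now define
$$\mathcal K_T=\min\Big\{\sum_{t\le T}\|n_t-v_t\|+\sum_{t<T}\|\dot v_t\|^2\;:\;v_1=-\nabla F(w_1),\ v_2,\dots,v_T\in\mathbb R^d\Big\}.$$
This is the least cost of following the averaged noise by a curve chosen in hindsight. Given the noise, it involves neither $\alpha$ nor $F$, apart from the starting value. Our main result is the following.

**Theorem 2.** *Let the noise sequence be arbitrary.*

*(a) Every sequence of displacements satisfies*
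$$\mathcal K_T\le\sum_{t\le T}\|z_t\|+2L^2\sum_{t<T}\|u_t\|^2.$$

*(b) For every $\mu>0$ there are $r,C>0$, depending only on $\alpha,\mu,L,L_H$, with the following property. If Adam⁺ satisfies $\nabla^2F(w_t)\succeq\mu I$ and $\|z_t\|\le r$ for $t_0\le t\le T$, then*
$$\frac{\mathcal K_T}{1+2\alpha^2L^2}\;\le\;\sum_{t\le T}\|z_t\|\;\le\;C\Big(\mathcal K_T+\sum_{t\le T}\beta_t^2\Big)+C_0 .$$
*The constant $C_0$ is determined by the first $t_0$ iterations, and it is zero if $t_0=1$.*

**Remarks.**

- Take uniform weights and a strongly convex $F$. By Theorem 1, part (b) applies to every noise sequence with $\bar\xi_t\to0$. Hence $\sum_{t\le T}\|z_t\|$ has the order of $\mathcal K_T$, up to an additive constant.
- In that setting, let $\mathcal C_T'$ be the cost of any other query sequence with the same starting point and the same noise. Since Adam⁺ has $\|u_t\|^2=\alpha^2\|z_t\|$, parts (a) and (b) give
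$$\mathcal C_T\le C'\,\mathcal C'_T+O(1).$$
 The factor $C'$ does not depend on the noise. The competitor may know $F$, the horizon and all future noise.

### 2.2 Adaptive Accuracy of the Last Iterate

From now on we use uniform weights. Fix a critical point $w_*$ with $H=\nabla^2F(w_*)\succ0$, and let
$$\mathcal E=\{w_t\to w_*,\ z_t\to0\}.$$
A bound in probability *on $\mathcal E$* means a bound after multiplication by the indicator of $\mathcal E$.

**Assumption 2.** For some $q\in[1,2]$, $h\in(0,1)$ and $\sigma<\infty$, and for all $i\ge0$ and $\ell\ge1$,
$$\mathbb E\max_{j\le\ell}\Big\|\sum_{k=i+1}^{i+j}\xi_k\Big\|^q\le\sigma^q\ell^{hq}.$$

**Remark.** The noise need not be independent or conditionally unbiased. Assumption 2 implies $\bar\xi_t\to0$ almost surely, by Borel–Cantelli along dyadic times. So $\mathbb P(\mathcal E)=1$ when $F$ is strongly convex.

**Theorem 3.** *Suppose Assumption 2 holds, and put*
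$$\rho=\max\Big\{\frac h{2-h},\ \frac{2h-1+1/q}{2-h+1/q}\Big\}.$$
*Then $\rho<h$. For every $\alpha>0$, Adam⁺ satisfies, on $\mathcal E$,*
$$\sum_{t\le T}\|z_t\|=O_P(T^\rho\log^2T),\qquad\|z_T\|+\|R_T\|=O_P(T^{\rho-1}\log^2T).$$
*If $q>2/(2-h)$, then $\rho=h/(2-h)$ and the logarithms can be omitted.*

**Remark.** Suppose $\mathbb P(\mathcal E)=1$ and $T^{1-h}\bar\xi_T\Rightarrow Z$. Since $\rho<h$, it follows that $T^{1-h}(w_T-w_*)\Rightarrow-H^{-1}Z$. The algorithm knows none of $q$, $h$, $\sigma$ and $H$.

Averaged SGD with power-law steps cannot match this remainder, even when it knows the law of the noise.

**Theorem 4.** *Let $\xi_t$ be i.i.d. standard symmetric $\theta$-stable variables with $1<\theta<2$. Let $\eta_t=\eta t^{-s}$, where $\eta>0$ and $0<s\le1$, and put $\nu=2/(\theta(\theta+1))$. There is an $F:\mathbb R\to\mathbb R$ with $F'(0)=0$, $1\le F''\le3$ and $|F'''|\le1$ for which the iterates*
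$$x_1=0,\qquad x_{t+1}=x_t-\eta_t(F'(x_t)+\xi_t)$$
*satisfy, for some $c>0$,*
$$\liminf_{T\to\infty}\mathbb P\Big(\Big|\frac1T\sum_{t\le T}x_t+\frac{\bar\xi_T}{F''(0)}\Big|\ge cT^{\nu-1}\Big)>0 .$$

### 2.3 The Power Normalized Variant: Exact Growth and a Threshold

For martingale noise we can identify the constants, for every $p$.

**Assumption 3.** The $\xi_t$ are martingale differences. Their conditional moments of order $2+\delta$ are uniformly bounded for some $\delta\in(0,1]$. On $\mathcal E$, their conditional covariances converge to a fixed matrix $\Sigma\ne0$.

**Theorem 5.** *Suppose Assumption 3 holds. Let $\alpha>0$, $p\in(0,1)$ and $\kappa=\frac{1-p}{2-p}$. The diffusion*
$$dY=-\alpha H\phi(Y)\,ds+\Sigma^{1/2}dW\tag{4}$$
*has a unique invariant law $\pi$. Almost surely on $\mathcal E$,*
$$T^{-\kappa}\sum_{t\le T}\|z_t\|\to\frac1\kappa\int\|y\|\,d\pi\in(0,\infty),\qquad \sqrt T\,z_T\to0 .$$
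*If $F$ is $C^3$ near $w_*$, then also*
$$R_T=-T^{-2\kappa}\big(H^{-1}B+o(1)\big)+o(T^{-1/2}),\qquad B=\frac{\alpha^2}{2(1-2\kappa)}\int\nabla^3F(w_*)[\phi(y),\phi(y)]\,d\pi .$$

**Remarks.** Let $F$ be strongly convex and $C^3$, so that $\mathbb P(\mathcal E)=1$. The martingale central limit theorem gives three regimes.

- If $p<2/3$, then $\sqrt T(w_T-w_*)\Rightarrow\mathcal N(0,H^{-1}\Sigma H^{-1})$ for every $\alpha$. This is the efficient limit.
- If $p=2/3$, the limit has the same covariance and mean $-H^{-1}B$.
- If $p>2/3$ and $B\ne0$, the error has the slower order $T^{-2\kappa}$.

In dimension one, $B\ne0$ exactly when $F'''(w_*)\ne0$.

## 3 Examples

In this section $F$ is strongly convex, $p=1/2$, and $\alpha$ is arbitrary.

**Finite variance.** By Doob's inequality, the oracle of Liu et al. satisfies Assumption 2 with $q=2$ and $h=1/2$. Thus $\rho=1/3$. Under Assumption 3 in dimension one, $\pi$ has density proportional to $\exp(-\frac{4\alpha H}{3\Sigma}|y|^{3/2})$, and
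$$\sum_{t\le T}|z_t|\sim\frac{\Gamma(1/3)}{\Gamma(2/3)}\Big(\frac{3\Sigma}{4\alpha H}\Big)^{2/3}T^{1/3}\quad\text{almost surely}.$$
Here $z_T=O_P(T^{-2/3})$, while $\nabla F(w_T)$ has exact order $T^{-1/2}$. So the relative error of $z_T$, viewed as an estimate of the gradient, tends to one in probability.

**Stable noise.** For the noise of Theorem 4, Assumption 2 holds with $h=1/\theta$ and every $q\in[1,\theta)$. This gives the last column of Table 1. The improvement over averaged SGD is strict throughout $1<\theta<2$, because
$$\nu-\frac1{2\theta-1}=\frac{(\theta-1)(2-\theta)}{\theta(\theta+1)(2\theta-1)},\qquad \nu-\frac{3-\theta}{2\theta}=\frac{(\theta-1)^2}{2\theta(\theta+1)} .$$

**Dependent noise.** Fractional Gaussian noise with any Hurst index $h\in(0,1)$ satisfies Assumption 2 with $q=2$, by self-similarity. Hence $R_T=O_P(T^{-2(1-h)/(2-h)})$.

## 4 Conclusion

Near a nondegenerate minimum, the cumulative momentum of Adam⁺ is comparable to the cost of smoothing the noise in hindsight. This gives a precise sense in which the square root normalization is adaptive.

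The results have three limitations. The statistical statements are asymptotic, and we do not bound the time needed to reach the local regime. They do not improve the worst-case complexity of nonconvex optimization. Finally, they measure closeness to the sample mean, which is not itself the best estimator under heavy tails.

## A Proof of Lemma 1

The recursion in (1) is the variance formula for a mixture. The vector $m_t$ is the weighted mean of the gradients $\nabla F(\hat w_k)$. Expand each of them about $w_t$. The linear terms average to zero, so $\|b_t\|\le L_HV_t/2$. Lipschitz continuity and Jensen's inequality give $\|b_t\|\le L\sqrt{V_t}$.

Put $N_t=1/\beta_t$ and
$$a_t=(1-\beta_t)\|u_t\|^2=N_tV_{t+1}-(N_t-1)V_t.$$
Since $V_1=0$, for $T\ge2$ we have
$$\sum_{t<T}a_t=N_{T-1}V_T+\sum_{t=2}^{T-1}(N_{t-1}-N_t+1)V_t .$$
All coefficients on the right are nonnegative. The same identity holds with $u_t$ replaced by $\dot m_t=\nabla F(\hat w_{t+1})-m_t$, and $V_t$ replaced by the weighted variance of the gradients. That variance is at most $L^2V_t$. Since $1-\beta_t\ge1/2$, the first bound in (2) follows.

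The second bound is Hardy's inequality. We have
$$2a_tV_{t+1}\ge V_{t+1}^2+\big[N_tV_{t+1}^2-(N_t-1)V_t^2\big].$$
The brackets have a nonnegative sum, as above. So $\sum_{t\le T}V_t^2\le2\sum_{t<T}a_tV_{t+1}$, and Cauchy–Schwarz finishes the proof. ∎

## B Proof of Theorem 1

We first introduce a potential that is used in all the upper bounds. Recall the standard inequality $\|\phi(x)-\phi(y)\|\le2\|x-y\|^{1-p}$. For $r\in(0,\infty]$, let
$$\Phi_r(e)=\int_0^{\|e\|}\min(s,r)^{1-p}\,ds .$$
Its gradient is the projection of $\phi(e)$ onto the ball of radius $r^{1-p}$. The gradient therefore obeys the same Hölder bound, and
$$\Phi_r(e+x)\le\Phi_r(e)+\langle\nabla\Phi_r(e),x\rangle+2\|x\|^{2-p}.\tag{5}$$

Put $D_t=\|u_t\|^2+V_t$. By (1), $\|\dot m_t\|\le L\|u_t\|+\|b_t\|\le2L\sqrt{D_t}$. In each case we construct $\Psi_t\ge F(w_t)$ such that, for large $t$,
$$\dot\Psi_t\le-cD_t^\chi+\varepsilon_t,\qquad c>0,\quad\chi\ge1,\quad\varepsilon_t\to0 .\tag{6}$$

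*Case (a).* Let $\mu$ be the modulus of strong convexity, and take
$$\Psi_t=F(w_t)+\alpha\Phi_\infty(m_t)+\tfrac\mu2V_t.$$
We use smoothness, (5), and the three bounds
$$\|\alpha\phi(m_t)+u_t\|\le2\alpha\|n_t\|^{1-p},\qquad \langle u_t,\nabla F(\hat w_{t+1})-\nabla F(w_t)\rangle\ge\mu\|u_t\|^2,\qquad \dot V_t\le\|u_t\|^2-V_t .$$
They give
$$\dot\Psi_t\le-\tfrac\mu2D_t-\alpha\|m_t\|^{2-p}+2\alpha\|n_t\|^{1-p}(\|m_t\|+\|\dot m_t\|)+\tfrac{L\beta_t}2D_t+2\alpha\beta_t^{1-p}\|\dot m_t\|^{2-p}.$$
Since $n_t\to0$ and $\beta_t\to0$, Young's inequality yields (6) with $\chi=1$.

*Case (b).* Take $\Psi_t=F(w_t)+V_t^{3/2}/(2\alpha^2)$. We have $\nabla F(w_t)=z_t-n_t-b_t$ and $\alpha^2\langle z_t,u_t\rangle=-\|u_t\|^3$. Also,
$$\alpha^2\|b_t\|\|u_t\|\le\tfrac12V_t\|u_t\|\le\tfrac13V_t^{3/2}+\tfrac16\|u_t\|^3 .$$
By convexity, $V_{t+1}^{3/2}\le(1-\beta_t)V_t^{3/2}+\beta_t\|u_t\|^3$. Therefore
$$\alpha^2\dot\Psi_t\le-\tfrac13\|u_t\|^3-\tfrac16V_t^{3/2}+\alpha^2\|n_t\|\|u_t\|+\tfrac12\alpha^2L\beta_t\|u_t\|^2 .$$
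This yields (6) with $\chi=3/2$.

*Convergence of $\Psi_t$.* Along any subsequence with $D_t\to0$, the quantities $z_t$, $m_t$, $\nabla F(w_t)$ and $\Psi_t-F(w_t)$ tend to zero. Along it, $\Psi_t$ therefore approaches the finite set of critical values.

Let $J$ be a closed interval or half-line containing no critical value. For large $t$, the condition $\Psi_t\in J$ bounds $D_t$ away from zero, and so forces $\Psi_{t+1}\le\Psi_t$. The upward steps of $\Psi_t$ tend to zero. Hence $\Psi_t$ is bounded above and upcrosses each such interval only finitely often. It is also bounded below, so it converges.

*Convergence of the iterates.* Assumption 1 gives $\sum_t\beta_t=\infty$. For large $t$, choose $s<t$ with $\frac12\le\sum_{k=s}^{t-1}\beta_k\le1$. Then $s\to\infty$, and (6) shows that $\sum_{k=s}^{t-1}\beta_kD_k^\chi\to0$. Consequently
$$\min_{s\le k<t}D_k\to0,\qquad\sum_{k=s}^{t-1}\beta_k\big(D_k+\sqrt{D_k}\big)\to0 .$$
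Starting from the minimizing index, the bounds $\dot V_k\le D_k$ and $\|\dot m_k\|\le2L\sqrt{D_k}$ give $V_t\to0$ and $m_t\to0$. Thus $z_t\to0$ and $\nabla F(w_t)\to0$. Finally, $w_{t+1}-w_t\to0$ and the critical set is finite, so $w_t$ converges. ∎

## C Proof of Theorem 2

The following lemma compares the algorithm with an arbitrary curve.

**Lemma 2.** *There are $c_1,C_1>0$, depending only on $\alpha,\mu,L,L_H,p$, with the following property. Suppose $\nabla^2F(w_t)\succeq\mu I$, $L_H\|u_t\|\le\mu$ and $\|z_t\|\le r\le\infty$. Then for any sequence $v$, the vectors $e_t=m_t+v_t$ satisfy*
$$\frac{\Phi_r(e_{t+1})-\Phi_r(e_t)}{\beta_t}\le-c_1\|z_t\|^{2-2p}+C_1\Big(\|n_t-v_t\|^{2-2p}+\|\dot v_t\|^2+V_t^2+\beta_t^{2(1-p)/p}\Big).$$

*Proof.* Let $H_t=\int_0^1\nabla^2F(w_t+su_t)\,ds$. Then $\frac\mu2I\preceq H_t\preceq LI$, and
$$\dot e_t=-\alpha H_t\phi(z_t)+\dot v_t-b_t .$$
We have $\nabla\Phi_r(z_t)=\phi(z_t)$ and $z_t-e_t=n_t-v_t$. By (5), the left side of the claim is at most
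$$-\tfrac{\alpha\mu}2\|\phi(z_t)\|^2+\|\phi(z_t)\|\,\|\dot v_t-b_t\|+2\|n_t-v_t\|^{1-p}\|\dot e_t\|+2\beta_t^{1-p}\|\dot e_t\|^{2-p}.$$
For any $\varepsilon>0$, Young's inequality bounds the last three terms by
$$\varepsilon\big(\|\phi(z_t)\|^2+\|\dot e_t\|^2\big)+C_\varepsilon\big(\|\dot v_t-b_t\|^2+\|n_t-v_t\|^{2-2p}+\beta_t^{2(1-p)/p}\big).$$
Now use $\|\dot e_t\|^2\le2\alpha^2L^2\|\phi(z_t)\|^2+2\|\dot v_t-b_t\|^2$ and $\|b_t\|\le L_HV_t/2$. A small $\varepsilon$ gives the claim with $c_1=\alpha\mu/4$. ∎

*Proof of Theorem 2.* For (a), take $v_t=-m_t$. This curve is admissible, and $n_t-v_t=z_t$. Now apply (2). The lower bound in (b) follows from $\|u_t\|^2=\alpha^2\|z_t\|$.

For the upper bound, choose $r$ so small that
$$\alpha L_H\sqrt r\le\mu,\qquad \sqrt r+4C_1\alpha^4r\le c_1/2.$$
Let $v$ attain $\mathcal K_T$, and set $v_{T+1}=v_T$. Sum Lemma 2, with $p=1/2$, over $t_0\le t\le T$. By summation by parts and Assumption 1(ii), the left side is at least
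$$-\frac{\Phi_r(e_{t_0})}{\beta_{t_0}}-\sum_{t=t_0+1}^T\Phi_r(e_t).$$
We have $\Phi_r(e_t)\le\sqrt r\|e_t\|\le\sqrt r(\|z_t\|+\|n_t-v_t\|)$. By (2),
$$\sum_{t\le T}V_t^2\le4\sum_{t<t_0}\|u_t\|^4+4\alpha^4r\sum_{t=t_0}^T\|z_t\| .$$
Combining these bounds gives
$$\frac{c_1}2\sum_{t=t_0}^T\|z_t\|\le(C_1+\sqrt r)\mathcal K_T+C_1\sum_{t\le T}\beta_t^2+4C_1\sum_{t<t_0}\|u_t\|^4+\frac{\sqrt r\,\|e_{t_0}\|}{\beta_{t_0}} .$$
Since $e_1=0$, Cauchy–Schwarz gives $\|e_{t_0}\|\le\|m_{t_0}-m_1\|+\sqrt{(t_0-1)\mathcal K_T}$. The last term is therefore at most $\mathcal K_T$ plus a constant determined by the first $t_0$ iterations. That constant vanishes when $t_0=1$. Adding $\sum_{t<t_0}\|z_t\|$ completes the proof. ∎

## D Proof of Theorem 3

The second expression in the definition of $\rho$ decreases in $q$. It equals the first at $q=2/(2-h)$, and it equals $2h/(3-h)$ at $q=1$. Hence
$$2h-1<\frac h{2-h}\le\rho\le\frac{2h}{3-h}<h.\tag{7}$$
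Below, the factor $\log^2T$ is omitted whenever $q>2/(2-h)$.

**Lemma 3.** *Under Assumption 2, $\mathcal K_T=O_P(T^\rho\log^2T)$.*

*Proof.* Let $N\le T$ be a power of two. On $[N,2N]$, expand $n_t$ as its linear interpolant plus $\sum_Ia_I\Lambda_I(t)$. Here $I=[s,s+\ell]$ runs over the dyadic subintervals with $\ell\ge2$, the function $\Lambda_I$ is the tent of height one on $I$, and
$$a_I=n_{s+\ell/2}-\tfrac12(n_s+n_{s+\ell}).$$
The increment sequences of the tents are orthogonal to one another and to constants. Each tent has sum $\ell/2$, and its squared increments have sum $4/\ell$.

Put $X_I=N\|a_I\|$. Define $v$ by keeping the linear interpolant and those tents with $X_I^2/\ell\le\ell X_I/N$. Since $1/\beta_t\le2N$, the times $N\le t<2N$ contribute at most
$$4N\|n_{2N}-n_N\|^2+16\sum_\ell S_{N,\ell},\qquad S_{N,\ell}=\sum_{|I|=\ell}\min\Big\{\frac{\ell X_I}N,\frac{X_I^2}\ell\Big\}.$$
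Resetting $v_1=-\nabla F(w_1)$ adds a finite amount that does not depend on $T$.

The identity
$$n_{s+j}-n_s=\frac1{s+j}\Big(\sum_{k=s+1}^{s+j}\xi_k-jn_s\Big)$$
and Assumption 2 give $\mathbb EX_I^q\le C\ell^{hq}$. Bounding a minimum by a geometric mean, we have for each $\lambda\in[1,2]$
$$S_{N,\ell}\le N^{\lambda-2}\ell^{3-2\lambda}\sum_{|I|=\ell}X_I^\lambda .$$

Suppose first that $q>2/(2-h)$. The choices $\lambda=1$ and $\lambda=q$ give
$$\mathbb ES_{N,\ell}\le C\min\{\ell^h,\ N^{q-1}\ell^{2-(2-h)q}\}.$$
Over dyadic $\ell$, this decays geometrically on both sides of $\ell=N^{1/(2-h)}$. The sum over $\ell$ and $N$ is $O(T^{h/(2-h)})$.

Otherwise take $\lambda=3/(2-h+1/q)$, which lies in $[q,2]$. The map $x\mapsto x^{q/\lambda}$ is subadditive, so
$$\mathbb ES_{N,\ell}^{q/\lambda}\le C(N^{\lambda-2}\ell^{3-2\lambda})^{q/\lambda}N\ell^{hq-1}=CN^{\rho q/\lambda}.$$
Subadditivity again gives $\mathbb E(\sum_{N,\ell}S_{N,\ell})^{q/\lambda}\le CT^{\rho q/\lambda}\log T$. This suffices because $\lambda/q\le2$.

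Finally, $\mathbb E(N\|n_{2N}-n_N\|^2)^{q/2}\le CN^{(2h-1)q/2}$. By (7), these terms sum to $O_P(T^\rho)$. ∎

The next lemma controls $z_T$ at a single time.

**Lemma 4.** *Put $J=\lfloor T/2\rfloor$ and $\omega_j=\|n_{T-j}-n_T\|+V_{T-j}^2+\beta_{T-j}^2$. There are constants $c,C>0$ such that, on $\mathcal E$ and for all large $T$,*
$$\|z_T\|\le C\max_{1\le j\le J}\big(\omega_j-cj^2/T^2\big)_++C/T^2 .$$

*Proof.* On $\mathcal E$ we have $V_t\to0$, and hence $n_t\to0$. Apply Lemma 2 with $r=\infty$ and the constant curve $v_t=n_T$. Write $y_j=\|e_{T-j}\|$, so that $y_0=\|z_T\|$. Since $\|z_{T-j}\|\ge y_j-\omega_j$, there are $c_2,C_2>0$ with
$$y_{j-1}^{3/2}\le y_j^{3/2}-\beta_{T-j}(c_2y_j-C_2\omega_j),\qquad \tfrac1T\le\beta_{T-j}\le\tfrac2T .\tag{8}$$
Define
$$c_3=\frac{c_2}6,\qquad A=\max_{1\le j\le J}\Big(\frac{2C_2}{c_2}\omega_j-\frac{c_3^2j^2}{T^2}\Big)_+,\qquad P_j=\sqrt A+\frac{c_3(j+9)}T .$$
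Then $C_2\omega_j\le c_2P_j^2/2$ and $P_j\ge3c_2/(2T)$.

We show that $y_j\le P_j^2$ by downward induction. It holds at $j=J$ for large $T$, because $y_J\to0$ and $P_J\ge c_3/2$. Suppose it holds at $j$. The right side of (8) is convex in $y_j$, so it is largest at $y_j=0$ or at $y_j=P_j^2$. Thus
$$y_{j-1}^{3/2}\le\max\Big\{\frac{c_2P_j^2}T,\ P_j^3-\frac{c_2P_j^2}{2T}\Big\}=P_j^3-\frac{3c_3P_j^2}T\le P_{j-1}^3 .$$
The case $j=0$ is the claim. ∎

*Proof of Theorem 3.* On $\mathcal E$, Theorem 2(b) applies with $\mu=\lambda_{\min}(H)/2$ and a finite random $t_0$. Lemma 3 then bounds $\sum_{t\le T}\|z_t\|$. By (1),
$$\max_{j\le J}V_{T-j}\le\frac{2\alpha^2}T\sum_{t\le T}\|z_t\|=O_P(T^{\rho-1}\log^2T).$$

Put $Z_j=\|\sum_{k=T-j+1}^T\xi_k\|$. For $j\le J$ we have $\|n_{T-j}-n_T\|\le\frac2T(Z_j+j\|n_T\|)$. Completing a square in Lemma 4 gives
$$\|z_T\|\le C\big(M_T+\|n_T\|^2+\max_{j\le J}V_{T-j}^2+T^{-2}\big),\qquad M_T=\max_{j\le J}\Big(\frac{Z_j}T-\frac{c'j^2}{T^2}\Big)_+,$$
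for some $c'>0$.

Assumption 2 gives $\mathbb E\max_{j\le\ell}Z_j\le2\sigma\ell^h$. If $M_T>c'\ell^2/T^2$, then $\max_{j\le2^i\ell}Z_j>c'4^{i-1}\ell^2/T$ for some $i\ge0$. By Markov's inequality,
$$\mathbb P(M_T>c'\ell^2/T^2)\le CT\sum_{i\ge0}(2^i\ell)^{h-2}\le CT\ell^{h-2}.$$
Taking $\ell$ to be a large multiple of $T^{1/(2-h)}$ shows that $M_T=O_P(T^{h/(2-h)-1})$. Also $\|n_T\|^2=O_P(T^{2h-2})$. With (7), this proves the bound on $z_T$.

By (3), $\nabla F(w_T)+\bar\xi_T=O_P(T^{\rho-1}\log^2T)$. Since $H\succ0$, it follows that $w_T-w_*=O_P(T^{h-1})$ on $\mathcal E$. Replacing $\nabla F(w_T)$ by $H(w_T-w_*)$ costs $O_P(T^{2h-2})$, which is negligible by (7). ∎

## E Proof of Theorem 4

We take $F'(x)=2x+\psi(x)$, where either $\psi=0$ or $\psi(x)=\sqrt{1+x^2}-1$. Both choices meet the conditions of the theorem and have $F''(0)=2$. Put $g_t=F'(x_t)+\xi_t$. The remainder multiplied by $2T$ is
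$$\Delta_T=\sum_{t\le T}(2x_t+\xi_t)=\sum_{t\le T}g_t-\sum_{t\le T}\psi(x_t).$$
Let $\ell=\lfloor c_0T^s\rfloor$, with $c_0\le1/4$ so small that $\ell\eta_t\le1/12$ for $t\ge T/4$.

*Case $s\ge2/(\theta+1)$.* Take $\psi=0$. Then $\Delta_T$ is linear in the noise, and the coefficient of $\xi_k$ is
$$1-2\eta_k\sum_{t=k+1}^T\prod_{i=k+1}^{t-1}(1-2\eta_i).$$
This is at least $1/2$ for $k>T-\ell$. So $\Delta_T$ is symmetric stable with scale at least $\ell^{1/\theta}/2\ge cT^\nu$.

*Case $s<2/(\theta+1)$.* Take $\psi(x)=\sqrt{1+x^2}-1$. Then $\psi(x)\ge\min(x^2,|x|)/3$, and $1\le F'(x)/x\le3$ for $x\neq0$. Choose $q\in(1,\theta)$ with $s/q<\nu$.

For a centered variable $\zeta$, the von Bahr–Esseen inequality gives $\mathbb E|x+\zeta|^q\le|x|^q+2\mathbb E|\zeta|^q$. Hence, for large $t$,
$$\mathbb E|x_{t+1}|^q\le(1-\eta_t)\mathbb E|x_t|^q+C\eta_t^q .$$
Since $s<1$, induction yields $\mathbb E|x_t|^q=O(\eta_t^{q-1})$. By summation by parts,
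$$\sum_{t\le T}g_t=-\frac{x_{T+1}}{\eta_T}+\sum_{t=2}^Tx_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)=O_P(T^{s/q})=o_P(T^\nu).$$

It remains to bound $\sum_t\psi(x_t)$ from below. Put $a=\eta_TT^{1/\theta}/2$, and let $\tau$ be the first $t\ge T/4$ with $|x_t|\ge a$. With probability bounded away from zero, some $k\in[T/4,T/2]$ has $|\xi_k|\ge T^{1/\theta}$. Then $|x_k|+|x_{k+1}|\ge2a$, so $\tau\le T/2+1$.

Condition on such a $\tau$ and on the noise before it. The variables $\xi_\tau,\xi_{\tau+1},\dots$ are still i.i.d. By Lévy's maximal inequality,
$$N:=\max_{j\le\ell}\Big|\sum_{t=\tau}^{\tau+j-1}\eta_t\xi_t\Big|=O_P(\eta_T\ell^{1/\theta})=o_P(a).$$
The displacement $X=\max_{j\le\ell}|x_{\tau+j}-x_\tau|$ satisfies $X\le N+\frac14(|x_\tau|+X)$. If $N\le a/8$, then $X\le|x_\tau|/2$. On this event,
$$\sum_{t\le T}\psi(x_t)\ge\ell\,\psi(a/2)\ge c\min\{T^{2/\theta-s},T^{1/\theta}\}\ge cT^\nu .\qquad∎$$

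## F Proof of Theorem 5

We use Chow's strong law (Hall & Heyde, 1980, Theorem 2.18). Let $X_t$ be martingale differences, let $U_t>0$ be predictable and nondecreasing, and let $1\le s\le2$. Then $U_T^{-1}\sum_{t\le T}X_t\to0$ almost surely on the event where $U_t\to\infty$ and $\sum_tU_t^{-s}\mathbb E[|X_t|^s\mid\mathcal F_{t-1}]<\infty$. Together with martingale convergence, it shows that a locally square integrable martingale satisfies
$$|M_T|=O\big((1+\langle M\rangle_T)^{1/2+\varepsilon}\big)\quad\text{almost surely, for every }\varepsilon>0.\tag{9}$$
Statements about the algorithm below hold almost surely on $\mathcal E$.

**Step 1: the diffusion.** Let $Q(y)=y^\top H^{-1}y$, and let $\mathcal L$ be the generator of (4). The drift is continuous and sublinear, so weak solutions exist. Two solutions driven by the same Brownian motion satisfy
$$\frac d{ds}Q(Y-Y')=-2\alpha\langle Y-Y',\phi(Y)-\phi(Y')\rangle\le0 .$$
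This gives pathwise uniqueness and the Feller property. Since $\mathcal LQ=-2\alpha\|y\|^{2-p}+\operatorname{tr}(H^{-1}\Sigma)$, an invariant law exists.

Now let both solutions be stationary. The inner product above has a finite integral over time. By strict monotonicity of $\phi$, it is bounded away from zero on every compact set disjoint from the diagonal. The time averages of the law of $(Y,Y')$ are tight, and their limit points therefore lie on the diagonal. So the invariant law $\pi$ is unique. It is not $\delta_0$, because $\Sigma\ne0$.

**Step 2: a rough rate.** By (9), $n_t=O(t^{-1/2+\varepsilon})$. Sum Lemma 2 with $v=0$ and $r=\infty$, as in Appendix C. Since $m_t\to0$ and $u_t\to0$,
$$\Phi_\infty(m_t)=o\big(\|z_t\|^{2-2p}+\|n_t\|^{2-2p}\big),\qquad\|u_t\|^4=o(\|u_t\|^2).$$
The terms from summation by parts and from (2) can thus be absorbed. We obtain
$$\sum_{t\le T}\|u_t\|^2\le O(1)+C\sum_{t\le T}\big(\|n_t\|^{2-2p}+t^{-2(1-p)/p}\big)=O(T^{p+2\varepsilon}).$$
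Because $\kappa<\min(1/2,1-p)$, it follows that $\|n_t\|+V_t=o(t^{-\kappa})$.

**Step 3: rescaling.** Put
$$Y_t=\beta_t^{\kappa-1}z_t,\qquad\gamma_t=\beta_t^{2\kappa},\qquad G_T=\sum_{t\le T}\gamma_t\sim\frac{T^{1-2\kappa}}{1-2\kappa}.$$
Then $u_t=-\alpha\sqrt{\gamma_t}\,\phi(Y_t)$. With $H_t$ as in Lemma 2, we have $H_t\to H$ and $\dot z_t=H_tu_t-b_t-n_t+\xi_{t+1}$.

Let $\lambda_t=(1+\beta_t)^{1-\kappa}$ and $\zeta_{t+1}=\lambda_t\xi_{t+1}$. Note that
$$(\lambda_t-1)\|Y_t\|\le\beta_t\|Y_t\|=\gamma_t\|z_t\|^p\|\phi(Y_t)\|.$$
Using Step 2, we obtain
$$Y_{t+1}=Y_t+\gamma_t\big(-\alpha H\phi(Y_t)+r_t\big)+\sqrt{\gamma_t}\,\zeta_{t+1},\qquad\|r_t\|=o(1)\,(1+\|\phi(Y_t)\|),\tag{10}$$
where $r_t$ is $\mathcal F_t$-measurable.

**Step 4: moments.** For large $t$, (10) gives
$$Q(Y_{t+1})\le Q(Y_t)-\alpha\gamma_t\|Y_t\|^{2-p}+\gamma_t(1+Q(\zeta_{t+1}))+M_{t+1}-M_t .\tag{11}$$
Here $M$ is a local martingale whose increment has conditional variance at most $C\gamma_t(1+\|Y_t\|^2)$. Since $\gamma_t/G_t=O(1/t)$, Chow's law with $s=1+\delta/2$ gives
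$$G_T^{-1}\sum_{t\le T}\gamma_tQ(\zeta_{t+1})\to\operatorname{tr}(H^{-1}\Sigma).$$

Let
$$U_T=G_T+\max_{t\le T}\|Y_t\|^2+\sum_{t\le T}\gamma_t\|Y_t\|^{2-p}.$$
Then $\langle M\rangle_{T+1}=O(U_T^{1+p/2})=O(U_T^{3/2})$. By (9), $\max_{t\le T+1}|M_t|=O(U_T^{0.9})$. Summing (11) gives $U_T=O(G_T)+O(U_T^{0.9})$. Hence
$$U_T=O(G_T),\qquad\max_{t\le T+1}|M_t|=o(G_T).\tag{12}$$

Fix $\varepsilon\in(0,1/2)$. By (12), some $s\in[(1-\varepsilon)T,T]$ has $\|Y_s\|=O_\varepsilon(1)$. Summing (11) from $s$ gives $Q(Y_T)\le(C\varepsilon+o(1))G_T$. So $\|Y_T\|^2=o(G_T)$, which says that $\sqrt Tz_T\to0$.

**Step 5: occupation measures.** We follow the method of Lamberton & Pagès (2002). Let $\pi_T=G_T^{-1}\sum_{t\le T}\gamma_t\delta_{Y_t}$. By (12), these measures have bounded moments of order $2-p$.

For $f\in C_c^\infty$, Taylor expansion in (10) and Assumption 3 give
$$\mathbb E[f(Y_{t+1})\mid\mathcal F_t]-f(Y_t)=\gamma_t\mathcal Lf(Y_t)+o(\gamma_t)(1+\|Y_t\|^{2-2p}).$$
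The conditional variance of $f(Y_{t+1})$ is $O(\gamma_t)$. Summing over $t$ and using (9) and (12), we find $\int\mathcal Lf\,d\pi_T\to0$.

Apply this to a countable dense family of test functions. Every limit point $\pi'$ of $(\pi_T)$ then satisfies $\int\mathcal Lf\,d\pi'=0$ for all $f\in C_c^\infty$. By Echeverría's theorem (Ethier & Kurtz, 1986, Theorem 4.9.17), such a measure is the marginal of a stationary solution of (4). Step 1 gives $\pi_T\Rightarrow\pi$.

The functions $\|y\|$ and $\phi(y)\phi(y)^\top$ grow with order less than $2-p$, so their integrals converge too. Summation by parts changes the power weights and gives
$$\sum_{t\le T}\|z_t\|=\sum_{t\le T}(t+1)^{\kappa-1}\|Y_t\|\sim\frac{T^\kappa}\kappa\int\|y\|\,d\pi .$$

**Step 6: the bias.** By Steps 2 and 4, $\|w_t-w_*\|=O(\|z_t\|+\|n_t\|+V_t)=o(\sqrt{\gamma_t})$. Since $\hat w_{t+1}=w_t+u_t$, Step 5 gives
$$\sum_{t\le T}(\hat w_t-w_*)(\hat w_t-w_*)^\top=G_T\Big(\alpha^2\int\phi\phi^\top d\pi+o(1)\Big).$$
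Expand each $\nabla F(\hat w_t)$ to second order about $w_*$ and average over $t\le T$. As $\hat w_t\to w_*$, this yields
$$z_T-\bar\xi_T=H(w_T-w_*)+T^{-2\kappa}(B+o(1)).$$
Together with $z_T=o(T^{-1/2})$, this is the stated expansion. ∎

## G Related Work

**Extrapolated momentum.** The estimator in Algorithm 1 goes back to Wang, Fang & Liu (2017). Arnold et al. (2019) use it with uniform weights and no normalization, and prove an $O(1/T)$ mean squared error on quadratics. Cutkosky & Mehta (2020) normalize it fully, and Liu et al. (2020) introduce the square root and the quantity $\sum_t\|z_t\|$. These works treat $z_t$ as an estimate of the gradient. We know of no earlier two-sided description of its size.

**Averaging and efficiency.** The efficiency of averaged SGD is due to Ruppert (1988) and Polyak & Juditsky (1992). That analysis already uses the fact that feedback makes the mean of the observed gradients small. Angelopoulos et al. (2025) study this property for arbitrary sequences, and convergence under deterministic noise conditions goes back to Kushner & Clark (1978).

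For finite variance, a second-order error of $T^{-3/4}$ is attainable with two gradients per sample and smooth individual losses (Li et al., 2022; Sheshukova et al., 2025). We do not improve that exponent. For infinite variance, Wang et al. (2021) prove a stable limit for averaged SGD under conditions that link the step size to the tail index. Theorem 3 needs no such tuning, and Theorem 4 shows that no power-law tuning attains its remainder.

**Other related work.** Balancing a movement cost against a holding cost is a known principle in competitive analysis. It appears in speed scaling (Albers & Fujiwara, 2007; Bansal et al., 2009) and in online balanced descent (Chen et al., 2018). The comparison potential in Lemma 2 is in that tradition. The new observation is that Adam⁺ implements such a rule, using only noisy gradients of an unknown nonlinear function. The quantity $\mathcal K_T$ is a K-functional in the sense of approximation theory, and the thresholding argument in Lemma 3 is a standard tool there (DeVore, 1998).
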